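# A Tight Privacy and Utility Analysis of Differentially Private Gradient Descent with Non-smooth and Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient methods reuse each record many times, so their gradients are biased estimates of the population gradient. Without convexity, the standard ways of controlling this bias cost polynomial factors in the sample size. In this paper, we remove the bias up to the sampling error, and we determine the resulting privacy-utility trade-off for losses that are only Lipschitz. We show that (i) a reweighted Gaussian mechanism answers any number of adaptive vector queries with the usual noise and root-mean-square bias $\tilde{\mathcal O}(1/\sqrt n)$, in every dimension $d$; (ii) every method that works with $N$ unbiased bounded-variance estimates of bounded queries can be made $(\epsilon,\delta)$-private with $\tilde{\mathcal O}(N+\sqrt{dN}/\epsilon)$ records; (iii) an $(R,\beta)$-Goldstein stationary point of the population risk can be found privately with

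$$\tilde{\mathcal O}\left(\frac1{\beta^2}+\frac{\sqrt d}{\epsilon R^{1/2}\beta^{3/2}}\right)$$

records, which improves the two terms of the best previous bound by factors $d$ and $d^{1/4}$; and (iv) both terms are optimal up to logarithms among polynomial-query methods with private iterates, once $d$ exceeds a polylogarithmic threshold.

## 1 Introduction

Differentially private stochastic gradient descent (DPSGD) (Abadi et al. 2016) is mostly used to train networks whose losses are neither convex nor smooth. A basic question is how many records such training needs in order to perform well on the population from which they were drawn.

For convex losses the answer is known (Bassily et al. 2019). For smooth non-convex losses, Liang et al. (2025) derived privacy-utility trade-offs for DPSGD with clipping and projection, and they listed non-smooth losses as an open direction. Their utility analysis treats each mini-batch as a fresh draw from the distribution that defines the risk. When records are reused, this is valid for the empirical distribution but not for the underlying population.

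There are three standard remedies. A single pass keeps the records fresh but needs more noise. Uniform convergence adds an error of order $\sqrt{d/n}$. The generalization property of privacy adds an error of order $\epsilon$ (Dwork et al. 2015; Bassily et al. 2016), which is not small at the usual privacy levels.

For Lipschitz losses, the accepted goal is a Goldstein stationary point. Zhang, Tran, and Cutkosky (2024) gave the first private algorithm, using a single pass. Kornowski, Liu, and Talwar (2025) improved it, and they also gave a multi-pass algorithm based on uniform convergence. Table 1 compares these results with ours.

**Table 1.** Records needed for an $(R,\beta)$-stationary point of the population risk. Logarithms, the Lipschitz constant and the initial gap are omitted. "†" applies to methods with private iterates, under the conditions of Theorem 3.8.

| Reference | Bound | Statistical term | Privacy term |
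|---|---|---|---|
| Zhang et al. (2024) | upper | $d/(R\beta^3)$ | $d^{3/2}/(\epsilon R\beta^2)$ |
| Kornowski et al. (2025), one pass | upper | $\sqrt d/(R\beta^3)$ | $d/(\epsilon R\beta^2)$ |
| Kornowski et al. (2025), many passes | upper | $d/\beta^2$ | $d^{3/4}/(\epsilon R^{1/2}\beta^{3/2})$ |
| **Theorem 3.6** | upper | $1/\beta^2$ | $\sqrt d/(\epsilon R^{1/2}\beta^{3/2})$ |
| **Theorem 3.8**† | lower | $1/\beta^2$ | $\sqrt d/(\epsilon R^{1/2}\beta^{3/2})$ |

### 1.1 Contributions

- We construct a Gaussian mechanism that is nearly unbiased for the population. Its bias bound does not depend on the dimension, the number of queries, or $\epsilon$ (Theorem 3.3).
- We show that it can replace an unbiased stochastic oracle inside an arbitrary algorithm. This gives a black-box conversion from oracle complexity to private sample complexity, and the conversion is optimal up to logarithms (Theorem 3.4).
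- We prove matching upper and lower bounds for non-smooth non-convex optimization with private iterates (Theorems 3.6 and 3.8).

### 1.2 Other Related Works

The closest work to our mechanism is by Gribelyuk et al. (2026), on adaptive statistical queries. They observe that privacy implies the existence of *reference weights* under which the sample answers all queries accurately, and they learn weights from detected errors. Lemma C.1 is a vector-valued Rényi version of their observation. Related earlier ideas are private multiplicative weights (Hardt and Rothblum 2010) and the reusable holdout (Dwork et al. 2015). A bound on the total error of the answers would not give Theorem 3.4, where each answer has noise of constant norm and the bias must be of order $1/\sqrt N$. We obtain this separation from a chain of noisy least-squares learners.

Our optimizer is the online-to-non-convex conversion of Cutkosky, Mehta, and Orabona (2023), which the earlier private algorithms also use.

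For lower bounds, Arora et al. (2023) argued informally that private gradient oracles cannot beat the analogous rate for smooth losses. Menart and Nikolov (2025) proved running-time lower bounds for private oracles with convex losses, and Kornowski (2026) studied the non-private oracle complexity of Goldstein stationarity. Our proof uses the hidden-chain method (see Carmon et al. 2020) and tracing arguments (Bun, Ullman, and Vadhan 2014; Cai, Wang, and Zhang 2021). It needs a new Lipschitz chain in which every link reuses a polylogarithmic fraction of the coordinates.

### 1.3 Organization

Section 2 gives the definitions and algorithms. Section 3 states the results with proof sketches, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** A dataset is $\mathcal D=(\xi_1,\dots,\xi_n)$ with $n\ge2$. Two datasets are *adjacent* if they differ in the value of one record. Utility statements assume that the records are i.i.d. with law $P$, while privacy statements do not. The population risk is $l=\mathbb E_{\xi\sim P}\,l_\xi$. We write $\Pi$ for Euclidean projection, $[x]_+=\max\{x,0\}$ and $\hat y=y/\|y\|$. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

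### 2.1 Privacy and Stationarity

**Definition 2.1** (Differential privacy). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $S$.

**Definition 2.2** (Rényi differential privacy; Mironov 2017). For $\alpha>1$, let $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha d\nu$. A mechanism is *$(\alpha,\varepsilon)$-RDP* if this divergence between its output laws on adjacent datasets is always at most $\varepsilon$.

**Definition 2.3** (Goldstein stationarity). The Clarke subdifferential $\partial l(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. Let $\partial_Rl(\theta)=\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le R}\partial l(\theta')$. The point $\theta$ is *$(R,\beta)$-stationary* if $\operatorname{dist}(0,\partial_Rl(\theta))\le\beta$.

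### 2.2 The Calibrated Gaussian Mechanism

A *query* is a map $q$ from records to the unit ball of $\mathbb R^d$, and $\bar q=\mathbb E_{\xi\sim P}\,q(\xi)$. An *analyst* chooses each of $q_1,\dots,q_T$ measurably from a random seed and the earlier releases. The analyst may know $P$ but has no other access to the data. The *transcript* consists of the seed and all releases. Set

$$\Lambda=\log\frac{11n}\delta,\quad \rho=\frac{\epsilon^2}{36\Lambda},\quad J=\lceil\log_4n\rceil,\quad m=\Big\lfloor\frac n{2J}\Big\rfloor,\quad M=\Big\lceil\frac nT\Big\rceil,\quad T'=MT,$$

$$\sigma=\frac{48\sqrt{T\Lambda}}{\epsilon n},\qquad a_j=2^{-j}\epsilon,\qquad s_j=\frac{2^j}m\sqrt{\frac{10T'}\rho},\qquad \gamma_j=\frac{a_j}{s_{j+1}\sqrt{T'}}.$$

Note that $m\ge\max\{1,n/(4J)\}$ and $T'\ge n$.

> **Algorithm 1: Calibrated Gaussian mechanism**
>
> Split the indices into blocks $B_1,\dots,B_J$ of size $m$ and a block $B_0$ holding the rest, so that $|B_0|\ge n/2$. Set every weight $w_i=1$. On receiving $q_t$:
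>
> **1) Calibrate.** Repeat $M$ times:
> - compute $g^j=|B_j|^{-1}\sum_{i\in B_j}w_i\,q_t(\xi_i)$ for $0\le j\le J$;
> - release $z^j=g^{j-1}-g^j+\mathcal N(0,s_j^2I_d)$ for $1\le j\le J$;
> - for $j<J$ and $i\in B_j$, set $w_i\leftarrow\Pi_{[1-a_j,\,1+a_j]}\big(w_i-\gamma_j\langle q_t(\xi_i),z^{j+1}\rangle\big)$.
>
> **2) Answer.** Let $g_t$ be the average of these $M$ values of $g^0$. Release $h_t=g_t+\zeta_t$, where $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$.

Each block learns to agree with the next one, which is better protected and hence less overfitted. We call $e_t=g_t-\bar q_t$ the *bias*, so that

$$h_t=\bar q_t+e_t+\zeta_t. \tag{1}$$

The bias is determined before $\zeta_t$ is drawn. Since all weights lie in $[0,2]$, we have $\|g_t\|\le2$ and $\|e_t\|\le3$.

### 2.3 Private Gradient Descent with Calibration

> **Algorithm 2: Calibrated private gradient descent**
>
> **Input:** clipping threshold $C$, radius $R$, number of epochs $K$, epoch length $p$.
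>
> Start Algorithm 1 with $T=Kp$. Set $\theta_0=0$, $G=\sqrt{4+d\sigma^2}$ and $\eta=R/(2G\sqrt p)$. For $t=1,\dots,T$, resetting $u_t=0$ at the first step of each epoch:
>
> **1) Choose a point.** Set $y_t=\theta_{t-1}+\upsilon_tu_t/p+\chi_t$, with fresh $\upsilon_t$ uniform on $[0,1]$ and $\chi_t$ uniform on the ball of radius $R/2$.
>
> **2) Query.** Obtain $h_t$ for $q_t(\xi)=\Pi_{\{\|g\|\le1\}}(\nabla l_\xi(y_t)/C)$, using $0$ where the gradient does not exist.
>
> **3) Update.** Set $\theta_t=\theta_{t-1}+u_t/p$ and $u_{t+1}=\Pi_{\{\|u\|\le R/2\}}(u_t-\eta h_t)$.
>
> **Output:** $\theta_{\rm out}$, the starting point of a uniformly random epoch.

## 3 Main Theoretical Results

The following assumption is used only in Theorems 3.6 and 3.8.

**Assumption 3.1** (Lipschitz losses). The loss is jointly measurable, each $l_\xi$ is $C$-Lipschitz on $\mathbb R^d$, and $l(0)-\inf l\le\Delta$. The targets satisfy $R\le\Delta/C$ and $\beta\le C$. We write $\Gamma=\Delta/(R\beta)\ge1$.

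### 3.1 Privacy Analysis

**Theorem 3.2** (Privacy guarantee). *For every $\alpha>1$, the transcript of Algorithm 1 is $(\alpha,\alpha\rho\,4^{-j})$-RDP with respect to each record of $B_j$. In particular, it is $(\epsilon,\delta)$-DP. The same holds jointly for all points computed by Algorithm 2.*

*Proof sketch.* Given the past releases, a weight depends only on its own record. A record therefore affects at most two streams of Gaussian releases. See Appendix B. ∎

### 3.2 Utility Analysis

**Theorem 3.3** (Bias bound). *For all $d$, $T$, $P$ and every analyst, with probability at least $1-\delta$,*

$$\Big(\frac1T\sum_{t=1}^T\|e_t\|^2\Big)^{1/2}\le\tau:=100\sqrt{\frac{J^3\Lambda}n}.$$

*Proof sketch.* In hindsight, block $j$ has weights within $a_j$ of one that make it accurate. Its learner competes with these weights at a cost proportional to $a_js_{j+1}$. This product does not depend on $j$. The dimension does not enter, because a record sees the noise only through one inner product. The last block is so well protected that it needs no weights. See Appendix C.1. ∎

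For $\delta\le1/n$, the scale $\sigma$ is within a constant factor of that of the ordinary Gaussian mechanism. A bias of order $1/\sqrt n$ already occurs for the empirical mean of one non-adaptive query.

An *unbiased oracle with variance $V$* is a randomized procedure, possibly with memory, whose answer to $q_t$ has mean $\bar q_t$ and mean squared error at most $V$, conditionally on the preceding interaction. The queries may be normalized gradients, gradient differences, or any other bounded vectors.

**Theorem 3.4** (Black-box conversion). *Run Algorithm 1 with $T=N$, and suppose that $N\tau^2\le1/2$ and $d\sigma^2\le1$. These conditions hold for some*

$$n=\tilde{\mathcal O}\big(N+\sqrt{dN}/\epsilon\big).$$

*For every $P$ there is an unbiased oracle $O$ with variance $2$ such that, for every algorithm $\mathcal A$ making $N$ queries and every $[0,1]$-valued cost $\Phi$ of its output,*

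$$\mathbb E\,\Phi(\mathcal A\text{ run with Algorithm 1})\le2\,\mathbb E\,\Phi(\mathcal A\text{ run with }O)+\delta.$$

*Proof sketch.* A bias $e$ can be cancelled by a jump of length $1/\|e\|$ that occurs with probability about $\|e\|^2$. This adds only constant variance. By Theorem 3.3, there is a constant chance that no jump ever occurs. See Appendix C.2. ∎

**Remark 3.5.** No conversion of this generality can use substantially fewer records. Averaging $N$ answers to $q(\xi)=\xi$ estimates a mean in the unit ball with error $\mathcal O(1/\sqrt N)$. For $\delta\le n^{-2}$ and large $N$, doing so privately requires $\tilde\Omega(N+\sqrt{dN}/\epsilon)$ records (Bassily, Smith, and Thakurta 2014, with the resampling argument of Bassily et al. 2019).

For stationary points we use Theorem 3.3 directly, since the optimizer tolerates a bias of order $\beta$.

**Theorem 3.6** (Privacy-utility trade-off). *Let Assumption 3.1 hold and $\delta\le1/n$. Take $K=\lceil12\Gamma\rceil$ and $p=\lceil(16C/\beta)^2\rceil$. There is an absolute constant $c$ such that Algorithm 2 satisfies $\mathbb E\operatorname{dist}(0,\partial_Rl(\theta_{\rm out}))\le\beta$ whenever*

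$$n\ge c\left(\frac{C^2J^3\Lambda}{\beta^2}+\frac{C\sqrt{d\Delta\Lambda}}{\epsilon R^{1/2}\beta^{3/2}}\right).$$

*Proof sketch.* The Gaussian noise averages out within each epoch, which gives $\sqrt d$ in the second term. The bias does not average out, and Theorem 3.3 bounds it at the cost of the first term. See Appendix C.3. ∎

### 3.3 A Matching Lower Bound

**Definition 3.7** (Private iterates). A *$Q$-query method* adaptively chooses $Q$ points and outputs the last. At each point it learns the values and Clarke subdifferentials of all $n$ losses, and it may compute with them arbitrarily. It has *private iterates* if the list of chosen points is $(\epsilon,\delta)$-DP.

This class contains Algorithm 2 and DPSGD with composition-based accounting. It places no restriction on the noise distribution or the update rule.

**Theorem 3.8** (Lower bound). *There are absolute constants $c_1,c_2>0$ with the following property. Let $H=\log(e\Gamma)$, and suppose that*

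$$\beta\le\frac C{c_1H^6},\qquad \delta\le\Big(\frac{\epsilon^2}{\Gamma d}\Big)^2,\qquad d\ge c_1H^{10}\log(nQ\Gamma).$$

*If a $Q$-query method with private iterates finds an $(R,\beta)$-stationary point with probability at least $3/4$ on every problem satisfying Assumption 3.1, then*

$$n\ge c_2\left(\frac{C^2}{\beta^2}+\frac{C\sqrt{d\Delta}}{H^{15}\,\epsilon R^{1/2}\beta^{3/2}}\right).$$

*Proof sketch.* We hide $\tilde\Omega(\Gamma)$ random directions, each of dimension $\tilde\Omega(d)$, that must be found in order. The iterates then carry $\tilde\Omega(\Gamma d)$ nats about them. Only $\tilde{\mathcal O}(n\beta/C)$ records are informative, and privacy limits the information to $\tilde{\mathcal O}((\epsilon n\beta/C)^2)$. See Appendix D. ∎

## 4 Conclusions

Reusing records need not bias a private gradient method by more than the sampling error, up to logarithms. Guarantees proved for unbiased stochastic oracles therefore transfer to private algorithms in a black-box way. For Lipschitz losses, the resulting sample complexity of Goldstein stationarity is optimal up to logarithms among polynomial-query methods with private iterates.

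## Appendix A: Standard Facts

**Lemma A.1** (Mironov 2017). *We have $D_\alpha(\mathcal N(x,s^2I)\|\mathcal N(x',s^2I))=\alpha\|x-x'\|^2/(2s^2)$. Bounds on $D_\alpha$ add under adaptive composition and are preserved by post-processing. An $(\alpha,\varepsilon)$-RDP mechanism is $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.*

**Lemma A.2** (Zinkevich 2003). *If $x_{k+1}=\Pi_{\mathcal K}(x_k-\gamma f_k)$ for a closed convex set $\mathcal K$, then for all $x\in\mathcal K$,*

$$\sum_k\langle f_k,x_k-x\rangle\le\frac{\|x_1-x\|^2}{2\gamma}+\frac\gamma2\sum_k\|f_k\|^2.$$

**Lemma A.3** (Pinelis 1994). *If $X_1,\dots,X_b$ are martingale differences in $\mathbb R^d$ with $\|X_i\|\le L$, then $\Pr[\|\sum_iX_i\|\ge x]\le2e^{-x^2/(2bL^2)}$.*

**Lemma A.4** (Gross 1975). *If a law $\nu$ has a smooth positive density $f$ with respect to $\mathcal N(0,I)$, then $\mathrm{KL}(\nu\|\mathcal N(0,I))\le\frac12\mathbb E_\nu\|\nabla\log f\|^2$.*

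**Lemma A.5** (Chi-square tails and spherical caps; see Ball 1997). *Let $Z\sim\mathcal N(0,I_{d_0})$ and let $v$ be a unit vector. Each of the events $\|Z\|>2\sqrt{d_0}$, $\|Z\|<\sqrt{d_0}/2$ and $\langle\hat Z,v\rangle\ge1/4$ has probability at most $e^{-d_0/32}$.*

We also use the inequality $\|\hat y-\hat y'\|\le2\|y-y'\|/\|y\|$.

## Appendix B: Proofs for Privacy Analysis

*Proof of Theorem 3.2.* Fix the seed and all earlier releases. The current query is then fixed, and each $w_i\in[0,2]$ is a function of $\xi_i$ alone. Replacing a record of $B_j$ changes $g^j$ by at most $4/|B_j|\le4/m$ and leaves the other block averages unchanged.

Such a record affects only the streams $z^j$ and $z^{j+1}$, where they exist, and the answers $h_t$ if $j=0$. By Lemma A.1, the $T'$ releases of a stream $z^k$ cost at most

$$\alpha T'\,\frac{(4/m)^2}{2s_k^2}=\frac45\,\alpha\rho\,4^{-k}.$$

For $j\ge1$, the total is at most $\frac45(1+\frac14)\alpha\rho4^{-j}=\alpha\rho4^{-j}$. For $j=0$, the answers cost at most $\alpha T(8/n)^2/(2\sigma^2)=\alpha\rho/2$, and $z^1$ costs at most $\alpha\rho/5$.

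With $\alpha=1+6\Lambda/\epsilon$, Lemma A.1 gives a privacy parameter of at most $\rho+\epsilon/3\le\epsilon$. The points of Algorithm 2 are functions of the transcript. ∎

## Appendix C: Proofs for Utility Analysis

### C.1 Proof of Theorem 3.3

In this subsection, we index the calibration steps by $k=1,\dots,T'$ and write $q_k$ for the query in use at step $k$. For a sequence of vectors, let $\|x\|_*^2=\frac1{T'}\sum_k\|x_k\|^2$, with inner product $\langle\cdot,\cdot\rangle_*$.

**Lemma C.1** (Reference weights). *Fix a block $B_j$, and put $b=|B_j|$ and $a=a_j$. There are random variables $(W_i)_{i\in B_j}$ such that, with probability at least $1-6be^{-\Lambda}$, all of them lie in $[1-a,1+a]$ and*

$$\|G^j-\bar q\|_*\le7\sqrt{\Lambda/b},\qquad\text{where }G^j_k=\frac1b\sum_{i\in B_j}W_i\,q_k(\xi_i).$$

*Proof.* Number the records of the block $\xi_1,\dots,\xi_b$, and let $\mathsf T$ be the complete transcript. Let $\mu_i$ be the law of $(\mathsf T,\xi_1,\dots,\xi_i)$, and let $\nu_i=\mu_{i-1}\otimes P$.

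If $\mathsf T'$ is produced with $\xi_i$ replaced by an independent copy, then $(\mathsf T',\xi_1,\dots,\xi_i)$ has law $\nu_i$. Apply Theorem 3.2 conditionally on all records and the copy, and then post-process. Both $D_\alpha(\mu_i\|\nu_i)$ and $D_\alpha(\nu_i\|\mu_i)$ are at most $\alpha a^2/(36\Lambda)$.

Define $W_i=\frac{d\nu_i}{d\mu_i}(\mathsf T,\xi_1,\dots,\xi_i)$, and let $\mathcal G_i$ be generated by $(\mathsf T,\xi_1,\dots,\xi_i)$. Every query is determined by $\mathsf T$, so

$$\mathbb E[W_i\mid\mathcal G_{i-1}]=1,\qquad\mathbb E[W_i\,q_k(\xi_i)\mid\mathcal G_{i-1}]=\bar q_k. \tag{2}$$

Take $\lambda=6\Lambda/a\ge1$ and $\alpha=1+\lambda$. The divergence bounds give $\mathbb EW_i^{1+\lambda}\le e^{2\Lambda}$ and $\mathbb EW_i^{-\lambda}\le e^{2\Lambda}$. Since $\lambda a/2=3\Lambda$,

$$\Pr[W_i<e^{-a/2}]\le e^{-\Lambda},\qquad\mathbb E\big[W_i\mathbf 1\{W_i>e^{a/2}\}\big]\le e^{-\Lambda}.$$

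Hence all $W_i$ lie in $[e^{-a/2},e^{a/2}]\subseteq[1-a,1+a]$, except with probability $2be^{-\Lambda}$.

Let $\tilde W_i=W_i\mathbf 1\{W_i\le e^{a/2}\}$ and $r_i=\mathbb E[W_i-\tilde W_i\mid\mathcal G_{i-1}]$. By Markov's inequality, $\sum_ir_i\le1$ except with probability $be^{-\Lambda}$. The martingale differences

$$X_{k,i}=\tilde W_iq_k(\xi_i)-\mathbb E[\tilde W_iq_k(\xi_i)\mid\mathcal G_{i-1}]$$

have norm at most $3$. By Lemma A.3, $Y_k=\|\sum_iX_{k,i}\|^2/(36b)$ satisfies $\Pr[Y_k\ge y]\le2e^{-2y}$, so $\mathbb Ee^{Y_k}\le3$. By Jensen's and Markov's inequalities, the average of the $Y_k$ is at most $\Lambda$ except with probability $3e^{-\Lambda}$.

Outside these three events, (2) gives $\|G^j_k-\bar q_k\|\le\|\frac1b\sum_iX_{k,i}\|+\frac1b$. Thus $\|G^j-\bar q\|_*\le6\sqrt{\Lambda/b}+1/b\le7\sqrt{\Lambda/b}$. ∎

*Proof of Theorem 3.3.* We may assume $\Lambda\le n\le T'$, since otherwise $\tau>3$. Note that $\Lambda>3$.

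**(1) The noise.** Fix $j<J$, and write $a=a_j$, $s=s_{j+1}$ and $\gamma=\gamma_j$. The parameter choices give

$$as=\frac{12\sqrt{10T'\Lambda}}m,\qquad\gamma=\frac{a^2m}{12\sqrt{10\Lambda}\,T'}\le\frac12. \tag{3}$$

Put $f_k=g_k^j-g_k^{j+1}$. For $i\in B_j$, let $w_{k,i}$ be the weight used at step $k$, and let $N_{k,i}=\langle q_k(\xi_i),z_k^{j+1}-f_k\rangle$.

Given the data and the past, $w_{k,i}$ is fixed and $N_{k,i}$ is a centered Gaussian of variance at most $s^2$. In particular, the conditional mean of $e^{N_{k,i}^2/(4s^2)}$ is at most $\sqrt2$. Chernoff bounds show that, except with probability $5e^{-\Lambda}$,

$$\Big|\sum_kN_{k,i}\Big|\le s\sqrt{2T'\Lambda},\quad\Big|\sum_k(w_{k,i}-1)N_{k,i}\Big|\le as\sqrt{2T'\Lambda},\quad\sum_kN_{k,i}^2\le6s^2T'. \tag{4}$$

With probability at least $1-11ne^{-\Lambda}=1-\delta$, (4) holds for all these records and Lemma C.1 holds for all blocks. We work on this event.

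**(2) One link of the chain.** Lemma A.2 holds for every realization, so we may use the comparator $W_i$ although it depends on the whole transcript:

$$\sum_k(w_{k,i}-W_i)\big(\langle q_k(\xi_i),f_k\rangle+N_{k,i}\big)\le\frac{a^2}{2\gamma}+\gamma\sum_k\|f_k\|^2+\gamma\sum_kN_{k,i}^2.$$

In the noise term on the left, write $w_{k,i}-W_i=(w_{k,i}-1)+(1-W_i)$ and apply (4). Averaging over $i\in B_j$, dividing by $T'$ and using (3), we obtain

$$\langle g^j-G^j,f\rangle_*\le\frac12\|f\|_*^2+\frac{as}{\sqrt{T'}}\Big(\frac{13}2+2\sqrt{2\Lambda}\Big)\le\frac12\|f\|_*^2+\frac{266\Lambda}m.$$

On the other hand,

$$2\langle g^j-G^j,f\rangle_*=\|g^j-G^j\|_*^2+\|f\|_*^2-\|g^{j+1}-G^j\|_*^2.$$

Therefore $\|g^j-G^j\|_*\le\|g^{j+1}-G^j\|_*+24\sqrt{\Lambda/m}$. Using Lemma C.1 twice,

$$\|g^j-\bar q\|_*\le\|g^{j+1}-\bar q\|_*+38\sqrt{\Lambda/m}. \tag{5}$$

**(3) The end of the chain.** The weights of $B_J$ equal one, so $\|g^J-G^J\|_*\le a_J\le n^{-1/2}$. Hence $\|g^J-\bar q\|_*\le8\sqrt{\Lambda/m}$. Summing (5) gives

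$$\|g^0-\bar q\|_*\le46J\sqrt{\Lambda/m}\le\tau.$$

Each $e_t$ is the average of $M$ consecutive terms of $g^0-\bar q$, so Jensen's inequality completes the proof. ∎

### C.2 Proof of Theorem 3.4

The oracle $O$ draws its own dataset from $P^n$ and runs Algorithm 1 on the queries it receives. It knows $P$, and hence $e_t$. With probability $1/(1+\|e_t\|^2)$ it returns $h_t$. Otherwise it *jumps* and returns $\bar q_t-e_t/\|e_t\|^2+\zeta_t$.

Given the past and $e_t$, its error has mean

$$\frac{e_t}{1+\|e_t\|^2}-\frac{\|e_t\|^2}{1+\|e_t\|^2}\cdot\frac{e_t}{\|e_t\|^2}=0$$

and second moment

$$\frac{\|e_t\|^2}{1+\|e_t\|^2}+\frac1{1+\|e_t\|^2}+d\sigma^2\le2.$$

So $O$ is unbiased with variance $2$.

Couple the two runs of $\mathcal A$ with the same seed, dataset and Gaussian vectors, and decide the jumps by independent uniform variables. The runs agree until the first jump. Conditionally on all randomness of the private run, the probability of no jump is

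$$\prod_t(1+\|e_t\|^2)^{-1}\ge\exp\Big(-\sum_t\|e_t\|^2\Big).$$

On the event $\mathcal E$ of Theorem 3.3, this is at least $e^{-N\tau^2}\ge1/2$. Writing $\Phi_O$ and $\Phi_{\rm priv}$ for the two costs, we get

$$\mathbb E\Phi_O\ge\tfrac12\mathbb E[\Phi_{\rm priv}\mathbf 1_{\mathcal E}]\ge\tfrac12(\mathbb E\Phi_{\rm priv}-\delta).\qquad∎$$

### C.3 Proof of Theorem 3.6

Dividing the losses, $\Delta$ and $\beta$ by $C$, we may take $C=1$.

By Rademacher's and Fubini's theorems, almost every point is a point of differentiability of $P$-almost every $l_\xi$. At such a point, dominated convergence gives $\nabla l=\mathbb E\nabla l_\xi$. Since $y_t$ has a density, $\bar q_t=\nabla l(y_t)$ almost surely.

The function $\tilde l(\theta)=\mathbb E\,l(\theta+\chi_1)$ is continuously differentiable, with gradient $\mathbb E\nabla l(\theta+\chi_1)$. It satisfies $\tilde l(0)-\inf\tilde l\le\Delta+R/2\le3\Delta/2$. Integrating over $\upsilon_t$ and $\chi_t$ gives

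$$\mathbb E[\tilde l(\theta_t)-\tilde l(\theta_{t-1})]=\frac1p\,\mathbb E\langle\bar q_t,u_t\rangle. \tag{6}$$

Fix epoch $k$, let sums over $t$ run over this epoch, and put $v_k=\frac1p\sum_t\bar q_t$. All points $y_t$ of the epoch are within $R$ of its starting point, so $v_k\in\partial_Rl(\theta_{(k-1)p})$.

Apply Lemma A.2 with comparator $-\frac R2\hat v_k$, or $0$ if $v_k=0$, and substitute (1):

$$\sum_t\langle\bar q_t,u_t\rangle+\frac{Rp}2\|v_k\|\le\frac{R^2}{8\eta}+\frac\eta2\sum_t\|h_t\|^2+R\sum_t\|e_t\|-\sum_t\langle\zeta_t,u_t\rangle+\frac R2\Big\|\sum_t\zeta_t\Big\|.$$

We have $\mathbb E\|h_t\|^2\le G^2$, $\mathbb E\langle\zeta_t,u_t\rangle=0$ and $\mathbb E\|\sum_t\zeta_t\|\le G\sqrt p$. The right side thus has expectation at most $RG\sqrt p+R\sum_t\mathbb E\|e_t\|$.

By Theorem 3.3, the average of $\mathbb E\|e_t\|$ over all $T$ steps is at most $\tau+3\delta\le2\tau$. Summing over epochs and telescoping (6),

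$$\frac1K\sum_k\mathbb E\|v_k\|\le\frac{3\Delta}{RK}+\frac{2G}{\sqrt p}+4\tau\le\frac\beta4+\frac\beta4+\frac{96\sqrt{dK\Lambda}}{\epsilon n}+4\tau.$$

The assumed bound on $n$ makes each of the last two terms at most $\beta/4$. ∎

## Appendix D: Proofs for the Lower Bound

Apart from the quantities in Theorem 3.8, the notation of this appendix is local.

### D.1 The Hard Function

Let $K=2^\ell$ with $\ell\ge1$, and set

$$A=\ell+4,\qquad\lambda=\frac1{4A^3},\qquad\kappa=\frac\lambda{200},\qquad\varrho=\frac\kappa{200},\qquad\varsigma=\frac\kappa{1000A}.$$

A point $x$ consists of a *clock* $t\in\mathbb R$ and $A^2$ *registers*, each a vector in $\mathbb R^{d_0}$ with $d_0=\lfloor(d-1)/A^2\rfloor$. Remaining coordinates are ignored. The function depends on unit vectors $u_1,\dots,u_K\in\mathbb R^{d_0}$, called *keys*. Advancing the clock lowers the function only if the registers hold the keys demanded at that time.

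**Demands.** Let $2^{\nu(k)}$ be the largest power of two dividing $k$. Put $t_k=10k$ and $w_k=10A\,2^{\nu(k)}$, and define

$$p_k(t)=(2+\nu(k))\min\{t-t_k,\ t_k+2w_k-t\}\quad(k<K),\qquad p_K(t)=(2+\ell)(t-t_K).$$

All slopes have absolute value between $2$ and $A-2$. Key $k<K$ is *alive* if $t\in[t_k-1,t_k+2w_k+1]$, and key $K$ is alive if $t\ge t_K-1$.

Assign key $k=2^j(2i+1)$ to the register labelled $(j,\ i\bmod(A+1))$, and write $y_k$ for the content of that register. There are at most $(\ell+1)(A+1)\le A^2$ labels. Keys sharing a register start at least $20(A+1)2^j>2w_k+2$ apart, so they are never alive together.

Each demand is overtaken by a later one before it starts to fall. Let $k<K$, $j=\nu(k)$ and $k^+=k+2^j\le K$. Then

$$t\in[t_k+w_k-1,\ t_k+2w_k+1]\quad\Longrightarrow\quad k^+\text{ is alive and }p_{k^+}(t)\ge p_k(t)+19. \tag{7}$$

Indeed, $\nu(k^+)\ge j+1$, so $p_{k^+}$ is positive and rising on this interval. With $r=t-t_k$, the difference of the demands is at least

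$$(j+3)(r-10\cdot2^j)-(j+2)r\ge10(A-j-3)2^j-1\ge19.$$

**The function.** Define the alignments, gates and deficits

$$c_k=2\langle u_k,y_k\rangle-\|y_k\|-\kappa,$$

$$G_1=1,\qquad G_k=\min\Big\{1,\max_{k'\ge k-1}[c_{k'}]_+\Big\}\quad(k\ge2),$$

$$D_k=p_k(t)-[c_k+2\kappa G_k]_+,$$

and let

$$F_u(x)=-\min\{t,t_{K+1}\}+\max\{0,D_1,\dots,D_K\}+\lambda\sum_{\text{registers }y}\|y\|.$$

We call the middle term the *penalty*. Each $c_k$ and $G_k$ is $3$-Lipschitz, so $F_u$ is $2A$-Lipschitz. Also $F_u(0)=0$ and $F_u\ge-20K$.

Let $F_u^{(k)}$ be obtained by setting $c_{k'}=-\infty$ for all $k'>k$. It depends only on the keys up to $k$, and $F_u^{(K+1)}=F_u$. From the definitions,

$$c_{k'}(x)<0\text{ for all }k'\ge k\quad\Longrightarrow\quad F_u=F_u^{(k)}\text{ near }x. \tag{8}$$

Say that a tuple of unit vectors $u'$ is *close* to $u$ if $u'_k=u_k$ for even $k$ and $\|u'_k-u_k\|\le\varsigma$ for odd $k$. All the functions above have one-sided directional derivatives, written $\partial_v$. The derivative of a maximum is the largest derivative among its active terms.

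**Lemma D.1** (No early stationary points). *Suppose that $c_K(x)<0$ for the keys $u$. Then there is $v$ with $\|v\|\le2A^2$ such that $\partial_vF_{u'}(x')\le-\lambda/16$ whenever $u'$ is close to $u$ and $\|x'-x\|\le\varrho$.*

*Proof.* Plain symbols and the word "alive" refer to $(x,u)$, and symbols with a tilde refer to $(x',u')$. If $k$ is not alive, then $\tilde D_k<0$, so this term is inactive. If $v$ has norm at most $a$ in every register, then $|\partial_v(2\kappa\tilde G_k)|\le6\kappa a$.

**Case 1: some alive $k$ has $\|y_k\|\ge\kappa/6$ and $\langle u_k,\hat y_k\rangle\le3/4$.** Let $v$ equal $u_k-\hat y_k$ in that register and zero elsewhere. The direction of the register changes by at most $12\varrho/\kappa=0.06$ between $x$ and $x'$. Hence $\partial_v\|\tilde y_k\|\le-\frac14+0.12\le-\frac18$. Also $\langle u'_k,u_k-\hat y_k\rangle\ge\frac14-2\varsigma>0$, so $\partial_v\tilde c_k\ge0$. The other alive alignments are constant along $v$. The total derivative is at most $-\lambda/8+12\kappa\le-\lambda/16$.

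**Case 2: Case 1 fails, and some alive odd $k$ has $\|y_k\|\ge100A$.** Then

$$\tilde c_k\ge(\tfrac12-2\varsigma)\|y_k\|-3\varrho-\kappa>20A=\max p_k,$$

so $\tilde D_k$ is inactive. Let $v$ equal $-\hat y_k$ in that register and zero elsewhere. The total derivative is at most $-\lambda/2+6\kappa\le-\lambda/16$.

Now suppose that both cases fail. Every alive $k$ then satisfies

$$c_k\ge-\tfrac32\kappa,\qquad|\tilde c_k-c_k|\le3\varrho+200A\varsigma\le\tfrac14\kappa. \tag{9}$$

Let $k^*$ be the largest alive $k$ with $c_k\ge2$, or $0$ if there is none. Call an alive key *open* if $k\le k^*+1$. By (9), an open key has $\tilde G_k=1$ and $\tilde c_k+2\kappa\tilde G_k>0$.

Let $v_\pm$ have clock component $\pm1$, equal $Au_k$ in the register of each alive key $k$, and vanish elsewhere. Then $\|v_\pm\|\le2A^2$. Along either direction, every alive $k$ has

$$\partial_v(\tilde c_k+2\kappa\tilde G_k)\ge A(1-\varsigma^2)-6\kappa A\ge A-\tfrac14.$$

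Consequently:

- $\partial_v\tilde D_k\le-7/4$ for every open key;
- $\partial_v\tilde D_k\le\partial_v\tilde p_k$ for every alive key;
- the last term of $F_{u'}$ has derivative at most $\lambda A^3=1/4$.

For alive $k$, put $E_k=p_k(t)-[c_k]_+$. By (9), $|\tilde D_k-E_k|<1/2$. Let $E$ be the largest $E_k$, or $-\infty$ if no key is alive.

**Case 3: $E\ge1$.** Take $v=v_-$. At $x'$ the penalty is positive, and each active term is an alive key with $E_k\ge E-1$. We claim that each has derivative at most $-7/4$.

This holds if $k$ is open. Suppose that $k$ is not open, $k<K$ and $t\ge t_k+w_k-1$. Since $k^+>k^*$, (7) gives $E_{k^+}\ge p_k(t)+17\ge E+16$, which is impossible. Thus, if $k$ is not open, $p_k$ is rising near $t$ and $\partial_v\tilde D_k\le-2$. This proves the claim, and the total derivative is at most $1-\frac74+\frac14=-\frac12$.

**Case 4: $E<1$.** If $t\ge t_K+2$, then $p_K(t)\ge4$ and so $c_K>3$, contrary to the hypothesis. Hence $t<t_K+2$.

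If $t<12$, only key $1$ can be alive, and it is open. Otherwise choose $k$ with $t-t_k\in[2,12)$. This key is alive and has $p_k(t)\ge4$, so $c_k>3$ and $k^*\ge k$. No key beyond $k+1$ is alive. In both situations all alive keys are open. With $v=v_+$, the total derivative is at most $-1+0+\frac14$. ∎

### D.2 A Tracing Lemma

**Lemma D.2.** *Let $Z\sim\mathcal N(0,I_b)$. Suppose that the conditional laws of $X$ given any two values of $Z$ satisfy the $(\epsilon,\delta)$-DP inequality. Then*

$$V:=\mathbb E\big\|\mathbb E[Z\mid X]\big\|^2\le\tfrac32\epsilon^2+6b\sqrt\delta.$$

*Proof.* Let $Z'$ be a copy of $Z$ independent of $(X,Z)$. Put $U=\langle\mathbb E[Z\mid X],Z\rangle$ and $U'=\langle\mathbb E[Z\mid X],Z'\rangle$. Their laws satisfy the DP inequality in both directions.

We have $\mathbb EU=V$ and $\mathbb EU^2\le\mathbb E\|Z\|^4\le3b^2$. The variable $U'$ is symmetric with $\mathbb EU'^2=V\le b$, so $\mathbb E[U']_+\le\sqrt V/2$. Integrate the tail probabilities up to a level $L$, and use $[y-L]_+\le y^2/(4L)$:

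$$\mathbb E[U]_+\le e^\epsilon\,\mathbb E[U']_++\delta L+\frac{3b^2}{4L},\qquad\mathbb E[-U]_+\ge e^{-\epsilon}\,\mathbb E[U']_+-\delta L-\frac b{4L}.$$

With $L=b/\sqrt\delta$, subtraction gives

$$V\le1.2\,\epsilon\sqrt V+3b\sqrt\delta\le\frac V2+0.72\,\epsilon^2+3b\sqrt\delta.\qquad∎$$

### D.3 Proof of Theorem 3.8

It suffices to prove the two terms separately. We take $c_1$ sufficiently large. Note that $\Gamma\ge C/\beta\ge c_1$.

**(1) The statistical term.** Let $\vartheta$ be the first coordinate of $\theta$, and let

$$l_\xi(\theta)=C\xi\,\Pi_{[-2R,2R]}(\vartheta)+C\big[|\vartheta|-2R\big]_+,$$

where $\xi\in\{-1,1\}$ has mean $\pm2\beta/C$. The initial gap is $4\beta R\le\Delta$. Every $(R,\beta)$-stationary point has $|\vartheta\pm2R|\le R$, so it reveals the sign of the mean. The two laws have KL divergence $\mathcal O(\beta^2/C^2)$, and Pinsker's inequality gives $n=\Omega(C^2/\beta^2)$.

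**(2) The hard distribution.** Draw independent $\mu_k\sim\mathcal N(0,I_{d_0})$, and set $u_k=\hat\mu_k$. Put $s=2R/\varrho$ and $\pi=64\beta/(C\lambda^2)$.

Given $\mu$, a record is the zero loss with probability $1-\pi$. Otherwise it is the $C$-Lipschitz loss

$$\theta\mapsto\frac{Cs}{2A}F_{u'}(\theta/s).$$

Here $u'_k=u_k$ for even $k$. For odd $k$, $u'_k$ is the direction of $\mu_k+\frac\varsigma8Z_k$, where the $Z_k$ are standard Gaussian vectors drawn afresh for each record.

The initial gap is at most $\pi\frac{Cs}{2A}\cdot20K=c_0\beta RKA^8$ for an absolute constant $c_0\ge1$. Choose the largest $\ell\ge1$ with $c_0KA^8\le\Gamma$. The hypotheses then give

$$A=\mathcal O(H),\qquad\Gamma\ge K=\Omega(\Gamma/H^8),\qquad\pi\le1,\qquad d_0=\Omega\big(c_1H^8\log(nQ\Gamma)\big). \tag{10}$$

In particular, Assumption 3.1 holds.

Say that $\theta$ *touches* key $k$ if, at $x=\theta/s$, we have $y_k\ne0$ and $\langle u_k,\hat y_k\rangle\ge1/4$. If $\theta$ does not touch $k$, then $c_k(x)<0$ for every $u'$ close to $u$.

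**(3) Stationary points touch the last key.** Suppose that all $\|\mu_k\|\ge\sqrt{d_0}/2$. Then $u'$ is close to $u$ whenever all $\|Z_k\|\le2\sqrt{d_0}$. By Lemma A.5 and (10), this fails with probability at most $Ke^{-d_0/32}\le\lambda^2/64$.

Let $\theta$ not touch key $K$, and take $v$ from Lemma D.1. For arbitrary keys, $|\partial_vF_{u'}|\le4A^3=1/\lambda$. By dominated convergence, at every point of differentiability within $2R$ of $\theta$,

$$\langle\nabla l,v\rangle\le\frac{\pi C}{2A}\Big(-\frac\lambda{16}\Big(1-\frac{\lambda^2}{64}\Big)+\frac\lambda{64}\Big)\le-\frac{\pi C\lambda}{64A}.$$

This inequality extends to all of $\partial_Rl(\theta)$. Since $\|v\|\le2A^2$, each element of that set has norm at least $\pi C\lambda^2/32=2\beta$. So $\theta$ is not $(R,\beta)$-stationary.

**(4) The iterates touch every key.** Consider a modified run with a counter $k_0=1$. At query $r$, set $k_r=k_{r-1}+1$ if the query touches key $k_{r-1}$, and $k_r=k_{r-1}$ otherwise. Answer with $F^{(k_r)}_{u'}$ in place of each $F_{u'}$.

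Before query $r$ is chosen, this run has used no information about keys beyond $k_{r-1}$. Conditionally on its history, those keys are still uniform. By Lemma A.5, the probability that some query $r$ touches a key beyond $k_{r-1}$ is at most $QKe^{-d_0/32}$. The norm conditions of step (3), for $\mu$ and all $n$ records, fail with probability at most $(n+1)Ke^{-d_0/32}$. By (10), these probabilities sum to at most $1/4$.

Outside these events, query $r$ touches no key $k\ge k_r$. By (8) and induction, the modified run then equals the true run. If it succeeds, its last query touches key $K$, so $k_Q=K+1$. Hence, with probability at least $1/2$, the list $X$ of queries touches every key.

**(5) The iterates carry much information.** Let $\mu^{\rm o}$ collect the $\mu_k$ with $k$ odd. If $X$ and $\mu^{\rm o}$ were independent, all odd keys would be touched with probability at most

$$(Qe^{-d_0/32})^{K/2}\le e^{-Kd_0/128}.$$

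Data processing for this event bounds the mutual information from below:

$$I(\mu^{\rm o};X)\ge\frac{Kd_0}{256}-\log2\ge\frac{Kd_0}{300}. \tag{11}$$

**(6) Privacy limits the information.** Let $Y$ consist of the even keys and the set $\mathcal I$ of indices of non-zero records. It is independent of $\mu^{\rm o}$, so $I(\mu^{\rm o};X)\le I(\mu^{\rm o};X\mid Y)$.

Condition on $Y$, and let $Z^i\in\mathbb R^{Kd_0/2}$ collect the Gaussian vectors of record $i$. The list $X$ depends on $\mu^{\rm o}$ only through $(\mu^{\rm o}+\frac\varsigma8Z^i)_{i\in\mathcal I}$. The law of $\mu^{\rm o}$ given $X$ is therefore a mixture of Gaussians with a common covariance. Its density $f_X$ with respect to the prior is smooth and positive, and differentiating the mixture gives

$$\nabla\log f_X(\mu^{\rm o})=\frac8\varsigma\sum_{i\in\mathcal I}\mathbb E[Z^i\mid X,\mu^{\rm o},Y].$$

Changing $Z^i$ changes one record. So Lemma D.2 applies conditionally on $(\mu^{\rm o},Y)$, with $b=Kd_0/2\le\Gamma d/50$. By the hypothesis on $\delta$, each conditional expectation in the sum has mean squared norm at most $2\epsilon^2$. Lemma A.4 and the triangle inequality now give

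$$I(\mu^{\rm o};X\mid Y)\le\frac{64\epsilon^2}{\varsigma^2}\,\mathbb E|\mathcal I|^2\le\frac{64\epsilon^2}{\varsigma^2}\big((n\pi)^2+n\pi\big). \tag{12}$$

Combining (11) and (12),

$$(n\pi)^2+n\pi\ge\frac{\varsigma^2Kd_0}{19200\,\epsilon^2}.$$

Since $\varsigma=\Theta(A^{-4})$, the right side is at least $2$ by (10). Thus $n\pi\ge1$, and so $n\pi=\Omega(\varsigma\sqrt{Kd_0}/\epsilon)$. Substituting $\pi=\mathcal O(\beta H^6/C)$, $K=\Omega(\Gamma/H^8)$ and $d_0=\Omega(d/H^2)$ gives

$$n=\Omega\Big(\frac{C\sqrt{\Gamma d}}{H^{15}\epsilon\beta}\Big),$$

which is the second term. ∎

## Appendix E: Further Discussion and Limitations

**Scope of the lower bound.** Theorem 3.8 requires the whole list of iterates to be private. It does not cover methods whose privacy relies on hiding the intermediate iterates, as in the last-iterate analysis of Liang et al. (2025), or methods with exponentially many queries. Its bound for those classes is not claimed here.

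**Scope of the conversion.** Theorem 3.4 transfers guarantees that hold under conditionally unbiased noise of bounded variance. It does not transfer guarantees that need independent or light-tailed noise. If gradients exceed the clipping threshold, Theorems 3.3 and 3.4 concern the population mean of the clipped gradient, and the clipping bias remains.

**Cost.** Algorithm 1 evaluates each query once per record and uses $\mathcal O((T+n)nd)$ further arithmetic operations. We have not optimized constants or logarithms, and we report no experiments.
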